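\documentclass[twocolumn]{autart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{natbib}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of Almost Global Sliding Mode Tracking on $\mathcal{S}^{3}$ under a Growth Condition on the Reference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sliding mode controller of Espindola and Tang for attitude tracking with unit quaternions is revisited. The closed loop is first written in body coordinates, where one Lyapunov function shows that each solution tends to the desired equilibrium or to its antipode. A two-point version of that function then shows that the second case has measure zero. This proves almost global asymptotic stability for all positive definite gains and inertia matrices, provided that the desired angular velocity is bounded or grows more slowly than an explicit exponential. No Lie group structure or invariant manifold theorem enters the proof. The original statement has no growth condition, and a separate example shows that it is false without one.
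\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

Continuous feedback cannot stabilize the attitude of a rigid body globally \citep{bhat}, so geometric designs aim at convergence from almost every initial state. For controllers whose error dynamics is an autonomous dissipative mechanical system, this property is well understood; see \cite{koditschek,weldekumar}. Sliding variables lead to another class of controllers. They have been constructed on $SO(3)$ by \cite{gomez}, on the unit quaternions by \cite{lopez}, and on general Lie groups by \cite{etlie}.

\cite{et} designed a sliding mode tracking controller on $T\mathcal{S}^{3}$, and their main result (Theorem~7) asserts its almost global asymptotic stability. Their argument makes $T\mathcal{S}^{3}$ a Lie group, identifies the sliding surface as a subgroup, and uses two Lyapunov functions, one for the motion on the surface and one for the approach to it. The approach is only asymptotic, however. A solution that starts off the surface never lands on it, and it remains to show that almost none of these solutions tend to the antipodal equilibrium. For autonomous cascades, \cite{wkk} settle this question by chain recurrence and the stable manifold theorem, but the present closed loop is in general neither autonomous nor a cascade. For nonautonomous iterations, \cite{musat} obtain results of this kind by a graph transform.

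In this paper we give a direct proof that includes the missing step. It consists of a change of variables and two differential inequalities. It needs neither the group operation, nor the sliding subgroup, nor the skew-symmetry property of the Lagrangian model, and no invariant manifold is constructed. The ingredients have classical origins. The body-frame sliding variable and the form of the Lyapunov function come from passivity-based control \citep{slotineli,egeland}. An indefinite quadratic form that increases along differences of solutions is the cone condition of hyperbolic dynamics \citep{lewowicz,zgl}. Our observation is that one function serves both purposes here, and that its derivative takes a few lines to estimate on the sphere.

The gains and the inertia are unrestricted. We do add one hypothesis, which is used only for the measure-zero conclusion: the desired angular velocity must satisfy the growth condition \eqref{eq:growth} below. Every bounded or polynomially growing reference does. Some such hypothesis is unavoidable, since we also construct a smooth reference for which the antipode attracts an open set.

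Section~\ref{sec2} recalls the error dynamics and the control law. Section~\ref{sec3} contains the three lemmas that make up the proof. The theorem is stated in Section~\ref{sec4}, and Section~\ref{sec5} concludes. The counterexample, on which the proof does not depend, is given in Appendix~\ref{app}.

\subsection{Notation}

The Euclidean and spectral norms are written $\|\cdot\|$, and $a^{\wedge}b=a\times b$ for $a,b\in\mathbb{R}^{3}$. Let $\bar 1=[1,0,0,0]^{T}$. For $x=[x_0,\vec{x}^{\,T}]^{T}\in\mathbb{R}^{4}$, put
\begin{equation*}
J(x)=\begin{bmatrix}-\vec{x}^{\,T}\\ x_0I_3+\vec{x}^{\wedge}\end{bmatrix},\qquad Q(x)=[\,x\;\;J(x)\,].
\end{equation*}
The map $J$ is linear, and direct multiplication gives
\begin{equation}\label{eq:J}
x^{T}J(x)=0,\qquad J^{T}(x)J(x)=\|x\|^{2}I_3 .
\end{equation}
Thus, for $q$ in the unit sphere $\mathcal{S}^{3}$, $J(q)$ maps $\mathbb{R}^{3}$ isometrically onto $T_q\mathcal{S}^{3}$. The rotation matrix of $q$ is $R(q)=I_3+2q_0\vec{q}^{\,\wedge}+2(\vec{q}^{\,\wedge})^{2}$.

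\section{Rotational error dynamics}\label{sec2}

Let $M=M^{T}>0$ be the inertia matrix and $\omega_d:[0,\infty)\to\mathbb{R}^{3}$ the desired angular velocity. The latter is twice differentiable in \cite{et}; we use only its continuity. Since only errors appear below, we write $q\in\mathcal{S}^{3}$ for the attitude error and $\omega$ for the angular velocity error, so that $\dot q=\frac12J(q)\omega$. The error model of \cite{et} is
\begin{equation}\label{eq:model}
D\ddot q+C\dot q=\bar\tau_c ,
\end{equation}
where, for a constant $m_0>0$,
\begin{align*}
D&=J(q)MJ^{T}(q)+m_0qq^{T},\\
C&=-J(q)w^{\wedge}J^{T}(q)-DQ(\dot q)Q^{T}(q),\\
w&=M\omega-\left(\mathrm{tr}(M)I_3-2M\right)R^{T}(q)\omega_d .
\end{align*}
Given gains $\lambda>0$ and $K_r=K_r^{T}>0$, their sliding variable and control law are
\begin{align}
s&=\dot q+\lambda\xi,\qquad \xi=q_0q-\bar 1,\notag\\
\bar\tau_c&=-\lambda(D\dot\xi+C\xi)-K_rs .\label{eq:ctrl}
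\end{align}
As in that paper, the input acts on the body through the torque $2J^{T}(q)\bar\tau_c$, that is, through its component tangent to $\mathcal{S}^{3}$. The closed loop on $T\mathcal{S}^{3}$ is therefore
\begin{equation}\label{eq:closed}
J^{T}(q)\left(D\dot s+Cs+K_rs\right)=0 .
\end{equation}
If $K_r$ is a multiple of $I_4$, the expression in parentheses is already tangent by \eqref{eq:cancel} below, and the factor $J^{T}(q)$ can be omitted. The desired equilibrium is $e=(\bar 1,0)$, and its antipode is $-e=(-\bar 1,0)$. Three constants will be used:
\begin{equation*}
k=\lambda_{\min}(K_r),\quad \mu=\frac{k}{\lambda_{\max}(M)},\quad c=\frac{1}{2\lambda k}.
\end{equation*}

\section{Sliding Variable and Lyapunov Function}\label{sec3}

\subsection{The Closed Loop in Body Coordinates}

Let $v=\frac12\omega+\lambda\vec q$. The map $(q,\dot q)\mapsto(q,v)$ is a diffeomorphism from $T\mathcal{S}^{3}$ onto $\mathcal{S}^{3}\times\mathbb{R}^{3}$ that sends $\pm e$ to $(\pm\bar 1,0)$. Since $J(q)\vec q=\xi$, we have $s=J(q)v$.

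\begin{lem}[\textbf{Body coordinates}]\label{lem:body}
The closed loop \eqref{eq:closed} is equivalent to
\begin{align}
\dot q&=J(q)v-\lambda(q_0q-\bar 1),\label{eq:q}\\
M\dot v&=A(t,q,v)\,v,\label{eq:v}
\end{align}
where $A=w^{\wedge}-J^{T}(q)K_rJ(q)$.
\end{lem}
\begin{pf}
Equation \eqref{eq:q} restates $s=J(q)v$. Moreover, $\dot s=J(q)\dot v+J(\dot q)v$, while \eqref{eq:J} gives $Q(\dot q)Q^{T}(q)s=J(\dot q)v$ and $DJ(q)=J(q)M$. Hence
\begin{equation}\label{eq:cancel}
D\dot s+Cs=J(q)\left(M\dot v-w^{\wedge}v\right),
\end{equation}
and \eqref{eq:closed} becomes \eqref{eq:v}.
\end{pf}

Only two properties of $A$ are needed:
\begin{enumerate}
\item[(P1)] $y^{T}Ay\leq-k\|y\|^{2}$ for all $y\in\mathbb{R}^{3}$.
\item[(P2)] For some constant $L>0$, $A(t,\cdot,\cdot)$ is Lipschitz on $\mathcal{S}^{3}\times\mathbb{R}^{3}$ with constant $L(1+\|\omega_d(t)\|)$.
\end{enumerate}
The first holds because $w^{\wedge}$ is skew-symmetric and $J(q)$ is an isometry. For the second, substitute $\omega=2(v-\lambda\vec q)$ in $w$. Then $A$ is a fixed linear function of $v$ plus a polynomial in $q$ whose coefficients are affine in $\omega_d$.

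\subsection{Convergence of All Solutions}

Consider the function
\begin{equation}\label{eq:V}
V=1-q_0+c\,v^{T}Mv=\tfrac12\|q-\bar 1\|^{2}+c\,v^{T}Mv .
\end{equation}

\begin{lem}[\textbf{Convergence}]\label{lem:conv}
Every solution of \eqref{eq:q}--\eqref{eq:v} exists for all future times, satisfies $\|v(t)\|=O(\mathrm{e}^{-\mu t})$, and tends to $e$ or to $-e$. It tends to $e$ if and only if $V<2$ at some time. The equilibrium $e$ is locally exponentially stable, uniformly in the initial time.
\end{lem}
\begin{pf}
By (P1), $\frac{d}{dt}v^{T}Mv\leq-2k\|v\|^{2}\leq-2\mu\,v^{T}Mv$. This gives the bound on $v$ and, as $\mathcal{S}^{3}$ is compact, existence for all future times. Since $\dot q_0=\lambda\|\vec q\,\|^{2}-\vec q^{\,T}v$,
\begin{align}
\dot V&\leq-\lambda\|\vec q\,\|^{2}+\vec q^{\,T}v-\tfrac1\lambda\|v\|^{2}\notag\\
&\leq-\tfrac\lambda2(1-q_0^{2})-\tfrac1{2\lambda}\|v\|^{2}.\label{eq:Vdot}
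\end{align}
Thus $V$ converges, and so does $q_0$ because $v\to0$. By \eqref{eq:Vdot}, $1-q_0^{2}$ is integrable, so the limit of $q_0$ is $\pm1$.

If $V(t_1)<2$, then $1+q_0\geq2-V(t_1)>0$ for $t\geq t_1$. Hence \eqref{eq:Vdot} yields $\dot V\leq-\gamma V$ with $\gamma=\min\{\frac\lambda2(2-V(t_1)),\mu\}$. In view of \eqref{eq:V}, the remaining claims follow.
\end{pf}

\subsection{Solutions Attracted to the Antipode}

For two solutions $(q,v)$ and $(p,u)$, put
\begin{equation*}
x=q-p,\quad y=v-u,\quad U=\tfrac12\|x\|^{2}-c\,y^{T}My .
\end{equation*}
If $(p,u)$ is the equilibrium $-e$, then $U=2-V$, which is nondecreasing. The point of the next proof is that $U$ is eventually nondecreasing for any two solutions that tend to $-e$.

\begin{lem}[\textbf{The exceptional set}]\label{lem:null}
Suppose that
\begin{equation}\label{eq:growth}
\mathrm{e}^{-\mu t}\|\omega_d(t)\|\to0\quad\text{as }t\to\infty .
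\end{equation}
Then, for each $t_0\geq0$, the states at time $t_0$ whose solutions tend to $-e$ form a set of measure zero.
\end{lem}
\begin{pf}
Subtracting the equations of the two solutions gives
\begin{align*}
\dot x&=J(q)y+J(x)u-\lambda(q_0q-p_0p),\\
M\dot y&=A(t,q,v)y+\big(A(t,q,v)-A(t,p,u)\big)u .
\end{align*}
Here $x^{T}J(x)=0$, and $x^{T}q=-x^{T}p=\frac12\|x\|^{2}$ because $q$ and $p$ are unit vectors. By (P1) and (P2),
\begin{align}
\dot U\geq{}&-\tfrac\lambda2(q_0+p_0)\|x\|^{2}-\|x\|\|y\|+\tfrac1\lambda\|y\|^{2}\notag\\
&-2cL(1+\|\omega_d\|)\|u\|\left(\|x\|^{2}+\|y\|^{2}\right).\label{eq:Udot}
\end{align}
The form $\frac\lambda2a^{2}-ab+\frac1\lambda b^{2}$ is positive definite, so it is at least $2cL\varepsilon(a^{2}+b^{2})$ for some $\varepsilon>0$. By Lemma~\ref{lem:conv} and \eqref{eq:growth}, each solution that tends to $-e$ satisfies, for some integer $n\geq t_0$,
\begin{equation}\label{eq:late}
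q_0\leq-\tfrac12,\quad(1+\|\omega_d\|)\|v\|\leq\varepsilon\qquad\forall t\geq n .
\end{equation}
Let $E_n$ be the set of states at time $n$ of the solutions that tend to $-e$ and satisfy \eqref{eq:late}. For any two of these, $U$ is nondecreasing on $[n,\infty)$ by \eqref{eq:Udot}, and $U\to0$. Therefore $U(n)\leq0$, which gives
\begin{equation*}
\|q-p\|^{2}\leq\frac{\|v-u\|^{2}}{\lambda\mu}\qquad\forall\,(q,v),(p,u)\in E_n .
\end{equation*}
So $E_n$ is the graph of a Lipschitz map $v\mapsto q$ on a subset of $\mathbb{R}^{3}$, and has measure zero in the six-dimensional manifold $\mathcal{S}^{3}\times\mathbb{R}^{3}$. The transition map from time $t_0$ to time $n$ is a diffeomorphism onto its image, so the preimage of $E_n$ has measure zero too. These countably many preimages cover the set in question.
\end{pf}

\section{Attitude tracking}\label{sec4}

\subsection{Control Objectives}

The equilibrium $e$ is \emph{almost globally asymptotically stable} if it is locally asymptotically stable and, for each initial time, attracts all initial states in $T\mathcal{S}^{3}$ outside a nowhere dense set of measure zero.

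\subsection{Stability of the Closed Loop}

\begin{thm}[\textbf{Almost global stability}]\label{thm}
Let $\lambda>0$, let $M$ and $K_r$ be symmetric and positive definite, and let $\omega_d$ be continuous. Consider the closed loop \eqref{eq:closed} of the model \eqref{eq:model} with the control law \eqref{eq:ctrl}.
\begin{enumerate}
\item[(i)] Along every solution, $s\to0$ exponentially and the state tends to $e$ or to $-e$. The equilibrium $e$ is locally exponentially stable. For each initial time, its region of attraction is open and contains the whole sliding surface $s=0$ except $-e$.
\item[(ii)] If \eqref{eq:growth} holds, in particular if $\omega_d$ is bounded, then $e$ is almost globally asymptotically stable.
\end{enumerate}
\end{thm}
\begin{pf}
Part (i) follows from Lemma~\ref{lem:conv}. Indeed, $\|s\|=\|v\|$, reaching $\{V<2\}$ is an open condition on the initial state, and $V=1-q_0$ on the sliding surface. Under \eqref{eq:growth}, the complement of the region of attraction has measure zero by Lemma~\ref{lem:null}. Being closed, it is also nowhere dense.
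\end{pf}

\subsection{Need for a Growth Condition}

Part (ii) is Theorem~7 of \cite{et}, where no bound on $\omega_d$ is stated. The following result, proved in Appendix~\ref{app}, shows that \eqref{eq:growth} cannot simply be deleted. We do not claim that the rate $\mu$ is optimal.

\begin{prop}[\textbf{Unrestricted references}]\label{prop}
Let
\begin{equation}\label{eq:data}
M=\mathrm{diag}(m^{2},1,m^{2}+1),\;\; K_r=mI_4,\;\; \lambda=1/m .
\end{equation}
For every sufficiently large $m$ there is a $C^{\infty}$ reference $\omega_d:[0,\infty)\to\mathbb{R}^{3}$ such that all solutions starting at time $0$ in some nonempty open set tend to $-e$.
\end{prop}

\section{Conclusions}\label{sec5}

The stability theorem for the sliding mode controller of \cite{et} was derived from one Lyapunov function in body coordinates. Applied to a single solution, the function gave convergence to one of two equilibria for every continuous reference. Applied to a pair of solutions, under the growth condition \eqref{eq:growth}, it showed that the undesired equilibrium attracts only a set of measure zero. The latter conclusion was found to fail when the growth of the reference is left unrestricted.

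\appendix
\section{Construction of the Counterexample}\label{app}

We use the data \eqref{eq:data} with $m>1$ and the variable $z=M^{1/2}v$. The idea is that short, strong bursts of $\omega_d$ rotate $z$ in a way that depends on $q$. They act as a feedback, which can be designed to trap solutions near $-e$.

Let $\mathbf{e}_1,\mathbf{e}_2,\mathbf{e}_3$ be the standard basis of $\mathbb{R}^{3}$, and let $N=\{q\in\mathcal{S}^{3}\,|\,q_0\leq-0.9\}$. On $N$, the diagonal entries of $R=R(q)$ are positive and $R$ determines $q$. A \emph{pulse} is a smooth reference on a compact time interval that vanishes near both ends. The first lemma follows the method of ensemble control \citep{khaneja,robin}.

\begin{lem}[\textbf{Rotations by pulses}]\label{lem:pulse}
Let $\Theta$ be a finite product of maps $\exp(f^{\wedge})$ with $f:N\to\mathbb{R}^{3}$ continuous. Then $(q,z)\mapsto(q,\Theta(q)z)$ is a limit of transition maps of pulses, uniformly on compact subsets of $N\times\mathbb{R}^{3}$.
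\end{lem}
\begin{pf}
We have $\mathrm{tr}(M)I_3-2M=\mathrm{diag}(2,2m^{2},0)$ and
\begin{equation*}
M^{-1/2}w^{\wedge}M^{-1/2}=(\det M)^{-1/2}(M^{1/2}w)^{\wedge}.
\end{equation*}
So $\omega_d$ enters the closed loop only through a term $\kappa(BR^{T}\omega_d)^{\wedge}z$ in $\dot z$, where $\kappa\neq0$ is constant and $B=\mathrm{diag}(1,m,0)$. Take a pulse $\beta$ and put $\omega_d(t)=h^{-1}\beta(t/h)$. In the time $t/h$, all other terms are multiplied by $h$. As $h\to0$, the transition map therefore converges, uniformly on compact sets, to that of $\dot q=0$, $\dot z=\kappa(BR^{T}\beta)^{\wedge}z$. Choosing $\beta$ as a succession of bumps with fixed directions, we obtain every finite product of the rotations $\exp((BR^{T}a)^{\wedge})$, $a\in\mathbb{R}^{3}$.

Let $\mathcal{G}$ be the uniform closure on $N$ of this group of products. Let $\mathcal{L}$ be the set of continuous $f$ such that $\exp(tf^{\wedge})\in\mathcal{G}$ for all real $t$. The formulas
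\begin{align*}
(\mathrm{e}^{X/n}\mathrm{e}^{Y/n})^{n}&\to\mathrm{e}^{X+Y},\\
(\mathrm{e}^{X/n}\mathrm{e}^{Y/n}\mathrm{e}^{-X/n}\mathrm{e}^{-Y/n})^{n^{2}}&\to\mathrm{e}^{XY-YX}
\end{align*}
hold uniformly on bounded sets of matrices. Hence $\mathcal{L}$ is a closed linear space, stable under the pointwise cross product. It suffices to show that it contains every continuous $f$.

The diagonal matrices $S$ such that $SR^{T}a\in\mathcal{L}$ for all $a$ form a linear space. It is stable under taking cofactor matrices, since $SR^{T}a\times SR^{T}b=\mathrm{cof}(S)R^{T}(a\times b)$. It thus contains $B$, $\mathrm{cof}(B)=\mathrm{diag}(0,0,m)$ and $\mathrm{cof}(\mathrm{diag}(1,m,1))=\mathrm{diag}(m,1,m)$, which span all diagonal matrices. Consequently the closed space $\mathcal{A}_i=\{\phi\,|\,\phi\,\mathbf{e}_i\in\mathcal{L}\}$ contains the entries of column $i$ of $R$.

For distinct $i,j,l$, the cross product gives $\mathcal{A}_i\mathcal{A}_j\subset\mathcal{A}_l$, and so $\mathcal{A}_i\mathcal{A}_j\mathcal{A}_j\subset\mathcal{A}_i$. Hence $\mathcal{A}_i$ is stable under multiplication by the product of any two entries of a column $j\neq i$. As $R_{jj}>0$, these products determine two columns of $R$, and therefore separate the points of $N$. By the Stone--Weierstrass theorem, $\mathcal{A}_i$ contains $R_{ii}\phi$ for every continuous $\phi$. Since $R_{ii}>0$, it contains every continuous function.
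\end{pf}

Next, let $\Phi$ be the time-one map of the closed loop with $\omega_d=0$. The linearization at $-e$ is $\dot{\vec q}=\lambda\vec q-M^{-1/2}z$, $\dot z=-mM^{-1}z$. On $N$ we use the coordinate $r=P^{-1}\vec q$, where $P$ is the invertible diagonal matrix
\begin{equation*}
P=-\int_0^1\mathrm{e}^{\lambda(1-t)}M^{-1/2}\exp(-tmM^{-1})\,dt .
\end{equation*}
In the coordinates $(r,z)$, the point $-e$ is the origin, and the derivative of $\Phi$ there is
\begin{equation*}
F_m(r,z)=\left(\mathrm{e}^{1/m}r+z,\;\exp(-mM^{-1})z\right).
\end{equation*}
As $m\to\infty$, this tends to $F_\infty(r,z)=(r+z,\,\mathrm{diag}(1,0,1)z)$.

Put $\rho=1/\sqrt2$, $\nu=\rho(\mathbf{e}_1+\mathbf{e}_2)$ and $r^{*}=(\mathbf{e}_1+\nu)/(\rho-1)$. Define $T_i(r,z)=(r,\Theta_i(r)z)$, $i=1,2$, by
\begin{align*}
\Theta_1(r^{*}+\eta)&=\exp\big((\eta_1-\eta_2)\mathbf{e}_3^{\wedge}\big)\exp\big(\tfrac\pi2\mathbf{e}_1^{\wedge}\big),\\
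\Theta_2(r^{*}+\mathbf{e}_1+\eta)&=\exp\big(\theta(\eta)\mathbf{e}_3^{\wedge}\big)\exp\big(\eta_3\mathbf{e}_2^{\wedge}\big),
\end{align*}
where $\eta\in\mathbb{R}^{3}$ and $\theta(\eta)=\frac\pi4+(1+\rho)\eta_1-\eta_2$. These choices make the derivative of a rescaled return map nilpotent. A linear example in which a nilpotent product defeats saddle avoidance appears in \citet[Remark~2.7]{musat}.

\begin{lem}[\textbf{Trapping set}]\label{lem:trap}
For all large $m$, the map $G_m=\rho^{-1}F_m\circ T_2\circ F_m\circ T_1$ sends some nonempty compact set $\mathcal{K}\subset\mathbb{R}^{6}$ into the interior of $\mathcal{K}$.
\end{lem}
\begin{pf}
First take $m=\infty$. The map $F_\infty\circ T_1$ sends $(r^{*},\mathbf{e}_1)$ to $(r^{*}+\mathbf{e}_1,\mathbf{e}_1)$. Then $T_2$ gives $(r^{*}+\mathbf{e}_1,\nu)$, and $F_\infty$ gives $\rho(r^{*},\mathbf{e}_1)$. So $(r^{*},\mathbf{e}_1)$ is a fixed point of $G_\infty$.

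Let $(\eta,\zeta)$ be a tangent vector at this point and put $b=\eta_1+\zeta_1$. The derivative of $F_\infty\circ T_1$ sends it to
\begin{equation*}
\big((b,\;\eta_1-\zeta_3,\;\eta_3+\zeta_2),\;(\zeta_1,0,\zeta_2)\big).
\end{equation*}
The derivative of $T_2$ replaces the second triple by
\begin{equation*}
\big(-\tfrac b2-\rho\zeta_3,\;\tfrac b2+2\rho\zeta_1+\rho\zeta_3,\;-\eta_3\big).
\end{equation*}
After $F_\infty$ is applied, the new coordinates are
\begin{gather*}
\zeta_2'=0,\qquad\eta_3'=\zeta_2,\qquad\zeta_3'=-\eta_3,\\
b'=-2\rho\zeta_3,\qquad\zeta_1'=-\tfrac b2-\rho\zeta_3,\\
\eta_2'=\tfrac32b+(2\rho-1)\zeta_1+(\rho-1)\zeta_3 .
\end{gather*}
In the coordinates $(\zeta_2,\eta_3,\zeta_3,b,\zeta_1,\eta_2)$, the derivative of $G_\infty$ is thus strictly triangular. Apply the implicit function theorem with the matrix $F_m$ as parameter. For large $m$, it gives a fixed point of $G_m$ at which the derivative has spectral radius less than one. Choose a norm in which that derivative is a contraction, and let $\mathcal{K}$ be a small closed ball about the fixed point.
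\end{pf}

\noindent\textbf{PROOF of Proposition~\ref{prop}.}
Fix $m$ and $\mathcal{K}$ as in Lemma~\ref{lem:trap}. For $\delta>0$, let $T_i^{\delta}(r,z)=(r,\Theta_i(r/\delta)z)$ and
\begin{equation*}
\Psi_\delta=\Phi\circ T_2^{\delta}\circ\Phi\circ T_1^{\delta}.
\end{equation*}
For $X\in\mathbb{R}^{6}$ we have $T_i^{\delta}(\delta X)=\delta T_i(X)$. Also, $\delta^{-1}\Phi(\delta X)\to F_mX$ uniformly on compact sets as $\delta\to0$. Hence $(\rho\delta)^{-1}\Psi_\delta(\delta X)\to G_m(X)$ uniformly on $\mathcal{K}$. There is therefore $\delta_0>0$ such that, for $\delta\leq\delta_0$, the map $\Psi_\delta$ sends $\delta\mathcal{K}$ into the interior of $\rho\delta\mathcal{K}$, and all the attitudes involved lie in the interior of $N$.

By Lemma~\ref{lem:pulse} and compactness, this inclusion persists when $T_1^{\delta}$ and $T_2^{\delta}$ are replaced by the transition maps of suitable pulses. So, for each $\delta\leq\delta_0$, some pulse of duration at least $2$ carries $\delta\mathcal{K}$ into $\rho\delta\mathcal{K}$. Concatenating these pulses for $\delta=\delta_0,\rho\delta_0,\rho^{2}\delta_0,\dots$ gives a $C^{\infty}$ reference on $[0,\infty)$. Every solution starting in $\delta_0\mathcal{K}$, a set with nonempty interior, then has $-e$ as a limit point. By Lemma~\ref{lem:conv}, it converges to $-e$.

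\end{document}
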